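# Polynomial decision rules of polylogarithmic degree for multi-stage robust optimization under log-concave uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-stage robust optimization problems that have a bounded feasible set and are jointly convex in the $n$ decisions and $k$ uncertain parameters. The uncertainty set may be any convex body. The sampling distribution may be any log-concave distribution on it, with arbitrary dependence within and across stages, provided that samples stay in the set with high probability after adding Gaussian noise of relative size $\sigma$. We prove that every cost level above the fully adaptive optimum is met, with violation probability at most $\epsilon$, by a polynomial decision rule of degree $(\sigma^{-1}\log((n+k)R/\epsilon))^{O(1)}$, where $R$ is the standardized radius of the set. For the uniform distribution on an arbitrary convex uncertainty set shrunk by a factor $1-\kappa$, the degree is $(\kappa^{-1}\log((n+k)/\epsilon))^{O(1)}$. For fixed $\kappa$ the basis thus has quasi-polynomial size, whatever the number of stages. A constraint sampling scheme of comparable size finds a randomized rule with the same guarantees, given the first two moments and a sampler for Gaussian tilts of the distribution. Already for a ball, no prescribed basis can avoid the quasi-polynomial size or the shrinkage. The main tool is a Weierstraß theorem, in probability and with polylogarithmic degree, for Gaussian-smoothed functions under log-concave distributions.

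**Keywords** multi-stage robust optimization, decision rules, scenario approximation, violation probability, log-concave distributions.

## 1 Introduction

A common way to solve a multi-stage robust optimization problem is to restrict the adaptive decisions to *decision rules*, that is, to the span of finitely many basis functions (Ben-Tal et al. [2004]). Vayanos, Kuhn and Rustem [2010] combine this restriction with the *constraint sampling* of Calafiore and Campi [2005]. They show that polynomially many samples suffice when the degree of the rules is fixed, and that the rules become optimal as the degree tends to infinity. They also ask whether the two approximations break the curse of dimensionality. Their results leave this open, because they do not bound the degree needed to compete with the fully adaptive optimum. A degree proportional to the number of uncertain parameters would make the basis exponentially large.

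Later methods either accept a loss of optimality or retain an exponential dependence. The fixed-memory rules of Guigues et al. [2020] are tractable but are optimized only within their class. The piecewise affine rules of Thomä et al. [2022] have approximation factors that grow with the dimension. The sampled trees of Maggioni et al. [2025] grow exponentially with the horizon $T$. In stochastic programming, the bound of Leclère [2026] for dual dynamic programming needs independent stages and is exponential in the state dimension. The method of Zhang and Jaillet [2025] allows dependence, but its bound is exponential in either $T$ or the inverse accuracy per stage.

The goal of this paper is to show that polylogarithmic degree suffices for jointly convex problems, once a small violation probability and a small margin are allowed. Convexity lets us average an optimal policy over small Gaussian perturbations of the scenario, much as Vayanos et al. [2010] mollify it. It remains to approximate the averaged policy by a polynomial. Under a Gaussian or product distribution one can truncate an orthogonal expansion, as in learning theory (Klivans et al. [2004]). No comparable expansion is available for the uniform distribution on a general convex body. Moreover, even for the two-sided exponential distribution on the line, the mean square error for Lipschitz functions decays only logarithmically in the degree, see Bizeul and Klartag [2025b]. We therefore approximate *in probability*, which is all that a bound on the violation probability requires.

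The main contributions are as follows.

1. We prove that under an isotropic log-concave distribution supported in a ball of polynomial radius, every bounded function smoothed at scale $\sigma$ is approximated in probability by a polynomial whose degree is polynomial in $1/\sigma$ and polylogarithmic in the dimension and the accuracy (Theorem 1).

2. For jointly convex problems and log-concave distributions with a margin, we deduce that polynomial rules of such degree meet every cost level above the fully adaptive optimum with high probability (Theorem 2). No independence, rectangularity, strict feasibility or Lipschitz bound is needed.

3. We give a constraint sampling scheme that finds a randomized rule with these guarantees (Theorem 3). It uses auxiliary coordinates that depend on the distribution.

4. We show that for a ball shrunk by $1-\kappa$, with $\kappa\ge k^{-1/4}$, every prescribed basis needs $\exp(\Omega(\kappa^{-1}\log^2k))$ functions (Theorem 4).

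The exponents in the upper bounds are large, and we make no claim of practical efficiency.

Section 2 states the problem and the assumptions. Section 3 proves the approximation theorem, and Section 4 applies it to decision rules and constraint sampling. Section 5 contains the lower bound.

**Notation** The letters $C,c$ denote positive universal constants that may change from line to line. The Euclidean norm of a vector or tensor is $|\cdot|$, and $B_R$ is the closed ball of radius $R$ about the origin. For a map $\Phi$ into $\mathbb R^k$ we set $\|\nabla^j\Phi\|:=\sup_{|e|=1}|\nabla^j\langle e,\Phi\rangle|$. The vectors $G,G',G''$ are standard Gaussian and independent of each other and of the uncertain parameters. We write $H_sh(x):=\mathbb E\,h(x+\sqrt s\,G)$.

A distribution is *log-concave* if it has a log-concave density, and *isotropic* if it has mean zero and identity covariance. Its Poincaré constant $C_P$ is the least number with $\operatorname{Var}\varphi\le C_P\,\mathbb E|\nabla\varphi|^2$ for all smooth $\varphi$.

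## 2 Problem description

The uncertain vector $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^k$ is revealed over $T$ stages, and $\xi^t:=(\xi_1,\dots,\xi_t)$. A decision rule $x=(x_1,\dots,x_T)$ with values in $\mathbb R^n$ is *non-anticipative* if each $x_t$ is a Borel function of $\xi^t$. With $\mathcal N$ the set of such rules, we consider

$$
\inf_{x\in\mathcal N}\ \sup_{\xi\in\Xi}\ f_0(x(\xi),\xi)\quad\text{s.t.}\quad f_i(x(\xi),\xi)\le0\quad\forall\xi\in\Xi,\ i=1,\dots,I. \tag{$\mathcal R$}
$$

For a cost level $\theta$, let

$$
K_\theta:=\{(x,\xi):\ \xi\in\Xi,\ f_0(x,\xi)\le\theta,\ f_i(x,\xi)\le 0,\ i=1,\dots,I\}.
$$

The *violation probability* of a rule under the sampling distribution $\mathbb P$ is $V_\theta(x):=\mathbb P((x(\xi),\xi)\notin K_\theta)$. We fix a target $\epsilon\in(0,1)$, set $m:=n+k$, and assume the following.

**(A1)** The set $\Xi$ is a convex body, and each $f_i:\mathbb R^n\times\mathbb R^k\to\mathbb R$ is jointly convex. The set of pairs $(x,\xi)\in\mathbb R^n\times\Xi$ satisfying the constraints is bounded.

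**(A2)** The distribution $\mathbb P$ is log-concave and supported in $\Xi$.

Subtracting the mean and multiplying by the inverse Cholesky factor of the covariance preserves non-anticipativity. We therefore take $\mathbb P$ to be isotropic, and let $R$ be such that $\Xi\subseteq B_R$. Note that $R\ge\sqrt k$.

**(A3)** There is a *margin* $\sigma\in(0,1]$ such that $\Pr(\xi+\sigma G\notin\Xi)\le L^{-40}$, where $L:=2mR/(\sigma\epsilon)$.

**Remark 1 (Scope)** *Assumption (A1) covers bounded linear problems with fixed recourse and affine right-hand side uncertainty, including equality constraints. It excludes random recourse. Assumption (A3) says that $\Xi$ is a confidence region for a slightly noisier version of $\xi$.*

**Example 1 (Arbitrary convex uncertainty sets)** *Let $\kappa\in(0,1/2]$, and let $\mathbb P$ be uniform on the body $\Xi'$ obtained by shrinking $\Xi$ about its centroid by the factor $1-\kappa$. In isotropic coordinates $B_1\subseteq\Xi'\subseteq B_{k+1}$ (Kannan et al. [1995]), so we may take $R=2(k+1)$, and the gauge $\|\cdot\|_{\Xi'}$ is 1-Lipschitz.*

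*Bizeul and Klartag [2025a] prove that $\mathbb E\|G\|_{\Xi'}\le C\log^C(k+1)$ for every convex body $\Xi'$ whose uniform distribution is isotropic. By Gaussian concentration, $\|G\|_{\Xi'}$ exceeds its mean by more than $\sqrt{80\log L}$ with probability at most $L^{-40}$. Since $\Xi'+\kappa\Xi'\subseteq\Xi$, assumption (A3) holds with $\sigma=c\kappa/\log^C(2m/(\kappa\epsilon))$.*

## 3 Polynomial approximation under log-concave distributions

In this section $\mu$ is an isotropic log-concave distribution supported in $B_R\subseteq\mathbb R^k$, $X\sim\mu$, and $h$ is a Borel function with $|h|\le1$. We wish to approximate $H_{\sigma^2}h(X)$ for a given $\sigma\in(0,1]$.

The argument has three steps. Given a very noisy observation of $X$, its distribution is strongly log-concave, and good polynomials exist. Their coefficients depend on the observation, and we approximate them to very high accuracy by polynomials in coordinates that make the observation Gaussian. These coordinates are in turn close to polynomials.

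### 3.1 Strongly log-concave distributions

The differential identities in the next proof, and the monotonicity of $E/F$ for log-concave distributions, are due to Klartag and Putterman [2023]. We keep the curvature term and compare with the decay at infinite time.

**Lemma 1** *Let $b\ge1$, $s_0\in(0,1]$ and $d\in\mathbb N$. Let $\pi$ be a distribution on $B_R$ whose density is $e^{-|x|^2/(2b)}$ times a log-concave function. There is a polynomial $p$ of degree at most $d$ with*

$$\|H_{2s_0}h-p\|_{L^2(\pi)}\le e^{-ds_0/(6b)},$$

*whose coefficients are at most $((k+1)(R+1)/\sqrt{s_0})^d$ in absolute value.*

**Proof** Let $\pi_s=e^{-V_s}$ be the density of the convolution of $\pi$ with $N(0,sI)$. By the Prékopa–Leindler inequality, $\nabla^2V_s\succeq I/(b+s)$. Let $q$ be the orthogonal projection of $H_{s_0}h$ onto the polynomials of degree at most $d$ in $L^2(\pi_{s_0})$, and put $g:=H_{s_0}h-q$. We first bound the norm of $g$, assuming $g\neq0$. For $s\ge s_0$ define

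$$
g_s:=\frac{H_{s-s_0}(g\pi_{s_0})}{\pi_s},\qquad F(s):=\int g_s^2\,d\pi_s,\qquad E(s):=\int|\nabla g_s|^2\,d\pi_s .
$$

The heat flow is injective, so $F>0$. As $\pi$ has compact support, $\pi_s$ has Gaussian tails, while $g_s$, $V_s$ and their derivatives grow at most polynomially, locally uniformly in $s$. This justifies the differentiations and integrations by parts below.

Let $\mathcal A:=\Delta-\langle\nabla V_s,\nabla\rangle$ and $\mathcal B:=\frac12\Delta-\langle\nabla V_s,\nabla\rangle$. The heat equation gives $\partial_sg_s=\mathcal Bg_s$ and $\frac{d}{ds}\int\varphi\,d\pi_s=\int(\partial_s-\mathcal B)\varphi\,d\pi_s$. Taking $\varphi=g_s^2$ and $\varphi=|\nabla g_s|^2$, we obtain

$$
F'=-E,\qquad E'=-\int|\nabla^2g_s|^2\,d\pi_s-2\int\langle\nabla^2V_s\nabla g_s,\nabla g_s\rangle\,d\pi_s .
$$

By Bochner's formula, the last two integrals sum to $\int(\mathcal Ag_s)^2d\pi_s$. This is at least $E^2/F$, because $E=-\int g_s\,\mathcal Ag_s\,d\pi_s$. Hence $E'\le-E^2/F-E/(b+s)$. It follows that

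$$
\omega(s):=(b+s)\frac{E(s)}{F(s)}\ \text{ is non-increasing},\qquad(\log F)'=-\frac{\omega(s)}{b+s}. \tag{3.1}
$$

Next we show that $F(s)=O(s^{-d-1})$ as $s\to\infty$, with a constant depending on $\pi$ and $g$. For this step, translate $\pi$ to have mean zero. Let $u=s-s_0$. By Jensen's inequality, $\pi_s$ is at least half the density of $N(0,uI)$ once $u$ is large. A Gaussian integration then gives

$$
F(s)\le2\iint e^{\langle x,x'\rangle/u}g(x)g(x')\,d\pi_{s_0}(x)\,d\pi_{s_0}(x').
$$

The Taylor terms of the exponential up to order $d$ integrate to zero by the definition of $g$. The remainder contributes $O(u^{-d-1})$ because $\pi_{s_0}$ has Gaussian tails.

If $\omega(s_1)<d+1$ for some $s_1$, then (3.1) would contradict this decay. Thus $\omega\ge d+1$ throughout, and

$$F(2s_0)\le F(s_0)\Big(\frac{b+s_0}{b+2s_0}\Big)^{d+1}\le F(s_0)\,e^{-ds_0/(3b)}.$$

On the other hand, $F(s_0)=\int g\,H_{s_0}h\,d\pi_{s_0}=\int g_{2s_0}h\,d\pi_{2s_0}\le F(2s_0)^{1/2}$. Therefore $\|g\|_{L^2(\pi_{s_0})}\le e^{-ds_0/(6b)}$. By Jensen's inequality, the polynomial $p:=H_{s_0}q$ has the stated error.

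Finally, $\|q\|_{L^2(\pi_{s_0})}\le1$, so $\mathbb E\,q(x_0+\sqrt{s_0}G)^2\le1$ for some $x_0\in B_R$. The coefficients $\hat q_\alpha$ of $q(x_0+\sqrt{s_0}\,\cdot)$ in the orthonormal Hermite basis are thus at most 1 in absolute value, and

$$p(x)=\sum_{|\alpha|\le d}\frac{\hat q_\alpha}{\sqrt{\alpha!}}\Big(\frac{x-x_0}{\sqrt{s_0}}\Big)^\alpha.$$

The sum has at most $(k+1)^d$ terms, which gives the coefficient bound. □

### 3.2 Gaussian coordinates

Let $Z_r:=rX+G$. Given $Z_r=z$, the vector $X$ has distribution $\mu_{r,z}\propto e^{r\langle z,x\rangle-r^2|x|^2/2}\mu(dx)$, whose mean we denote by $a_r(z)$. We use two known results.

**(K1)** (Klartag [2023]) Every log-concave $\pi$ on $\mathbb R^k$ satisfies $C_P(\pi)\le C\log(k+1)\|\operatorname{Cov}\pi\|_{\rm op}$.

**(K2)** (Klartag and Lehec [2022, 2025]) For $0<r\le c/\log(k+1)$, we have $\Pr(\|\operatorname{Cov}\mu_{r,Z_r}\|_{\rm op}>2)\le e^{-c/r^2}$.

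The matrix in (K2) is the covariance process of stochastic localization at time $r^2$.

Since $\frac d{dr}\mathbb E\varphi(Z_r)=\mathbb E\langle\nabla\varphi(Z_r),a_r(Z_r)\rangle$ for test functions $\varphi$, and $a_r$ is smooth, bounded and Lipschitz in $z$, the flow

$$
\frac{dz_r}{dr}=a_r(z_r) \tag{3.2}
$$

transports the law of $G$ to that of $Z_r$. Up to rescaling, this is the heat flow map of Kim and Milman [2012]. The idea of controlling a transport map through the covariance process is taken from Mikulincer and Shenfeld [2024].

Fix $\ell\ge C_0\log(2R/\sigma)$, where $C_0$ is a sufficiently large universal constant. Put $\bar r:=\ell^{-4}$ and $Z:=Z_{\bar r}$. Let $\Theta:z_0\mapsto z_{\bar r}$ be the flow map and $\Psi:=\Theta^{-1}$, so that $\Psi(Z)$ is standard Gaussian.

**Lemma 2**

*(a) The map $\Theta$ is $e^{5\ell}$-Lipschitz.*

*(b) If $\varphi:\mathbb R^k\to\mathbb R$ satisfies $|\nabla^j\varphi|\le j!$ for all $j\ge0$, then for each $D\in\mathbb N$ there is a polynomial $q$ of degree at most $D$ with $\mathbb E|\varphi(\Theta(G))-q(G)|\le Ce^{-cD^{1/4}}$.*

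*(c) There is a polynomial map $\tilde\Psi$ of degree at most $\ell^2$ with $\mathbb E|\Psi(Z)-\tilde\Psi(Z)|^2\le e^{-\ell^2}$.*

**Proof** See Appendix A. □

### 3.3 General log-concave distributions

With $\delta:=e^{-6\ell}$, we define the *Gaussian coordinates* of $X$ as

$$
W:=\sqrt{1-\delta^2}\,\Psi(Z)+\delta G'. \tag{3.3}
$$

This vector is standard Gaussian and does not depend on $h$. Suppose $\hat W$ is obtained by replacing $\Psi(Z)$ with a random vector $\hat\Psi$, where $G'$ is independent of $(X,Z,\hat\Psi)$. Comparing two Gaussians with equal covariance gives

$$
d_{\rm TV}\big((X,W),(X,\hat W)\big)\le\delta^{-1}\,\mathbb E|\hat\Psi-\Psi(Z)|. \tag{3.4}
$$

**Lemma 3** *There is a polynomial $q(x,w)$ of degree at most $(\ell/\sigma)^C$ with $\mathbb E|H_{\sigma^2}h(X)-q(X,W)|\le e^{-\ell}$.*

**Proof** Write $f:=H_{\sigma^2}h$ and $Z':=(Z+G'')/\sqrt2$. Given $Z'=z'$, the law of $X$ is $\mu_{\bar r/\sqrt2,z'}$. Apply Lemma 1 to this law with $b=2\ell^8$, $s_0=\sigma^2/2$ and $d=\lceil24b\ell/\sigma^2\rceil$. We obtain polynomials $p_{z'}$ with coefficients bounded by $e^{d\ell}$ and

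$$\mathbb E\big(p_{Z'}(X)-f(X)\big)^2\le e^{-4\ell}.$$

They are defined through Gram matrices that are continuous in $z'$, so they depend measurably on $z'$. Averaging over $G''$ only, define

$$
\bar p(x,z):=\mathbb E\,p_{(z+G'')/\sqrt2}(x)=\sum_{|\alpha|\le d}\varphi_\alpha(z)x^\alpha,\qquad
\Gamma(x,z)^2:=\mathbb E\big(p_{(z+G'')/\sqrt2}(x)-f(x)\big)^2 .
$$

A Gaussian change of measure and the Cauchy–Schwarz inequality yield

$$
|\bar p(x,z+y)-f(x)|\le e^{|y|^2/2}\,\Gamma(x,z)\qquad\text{for all }x,y,z .
$$

We apply this with $y=\Theta(W)-Z$. By Lemma 2(a), $|y|\le e^{-\ell}(|\Psi(Z)|+|G'|)$. Thus $|y|^2\le(|\Psi(Z)|^2+|G'|^2)/(8k)$, which implies $\mathbb Ee^{|y|^2}\le4$. As $\mathbb E\,\Gamma(X,Z)^2\le e^{-4\ell}$, we conclude that

$$
\mathbb E|\bar p(X,\Theta(W))-f(X)|\le2e^{-2\ell}. \tag{3.5}
$$

Each $\varphi_\alpha$ is the image under $H_1$ of a function bounded by $e^{d\ell}$. Bessel's inequality for Hermite polynomials therefore gives $|\nabla^j\varphi_\alpha|\le e^{d\ell}\sqrt{j!}$. Let $q_\alpha$ be the approximation of $\varphi_\alpha\circ\Theta$ provided by Lemma 2(b) after scaling, and set $q(x,w):=\sum_\alpha q_\alpha(w)x^\alpha$. Since $W$ is standard Gaussian and $\sum_\alpha|X^\alpha|\le e^{d\ell}$,

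$$
\mathbb E|q(X,W)-\bar p(X,\Theta(W))|\le Ce^{2d\ell-cD^{1/4}}.
$$

This is at most $e^{-2\ell}$ for $D=\lceil(Cd\ell)^4\rceil$. Together with (3.5), it proves the claim. □

**Theorem 1 (Weierstraß approximation in probability)** *Let $\mu$ be an isotropic log-concave distribution supported in $B_R$, let $|h|\le1$, and let $\sigma,\tau\in(0,1]$. There is a polynomial $p$ of degree at most $(C\sigma^{-1}\log(2R/\tau))^C$ such that*

$$\mu\big(|H_{\sigma^2}h-p|>\tau\big)\le\tau .$$

**Proof** Take $\ell=C_0\log(2R/(\sigma\tau))$ and $q$ as in Lemma 3. Let $\tilde W$ be given by (3.3) with $\tilde\Psi$ in place of $\Psi$. By (3.4) and Lemma 2(c), the laws of $(X,W)$ and $(X,\tilde W)$ differ by at most $e^{6\ell-\ell^2/2}\le e^{-\ell}$. Markov's inequality gives

$$\Pr\big(|H_{\sigma^2}h(X)-q(X,\tilde W)|>\tau\big)\le e^{-\ell}/\tau+e^{-\ell}\le\tau .$$

The same bound holds for some fixed value of $(G,G')$, which is independent of $X$. For that value, $q(X,\tilde W)$ is a polynomial in $X$ of degree at most $\ell^2(\ell/\sigma)^C$. □

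## 4 Tractable reformulation

We return to problem $\mathcal R$ under (A1)–(A3). Each history $\xi^t$ is isotropic, log-concave and supported in $B_R$, so Section 3 applies to it.

### 4.1 Decision rule approximation

The set $K_\theta$ may be very thin or have empty interior, so we measure errors in its own geometry. Call $z^\circ=(x^\circ,\xi^\circ)\in K_\theta$ *central* if $z^\circ-K_\theta\subseteq m(K_\theta-z^\circ)$. The centroid is central by the Minkowski–Radon inequality.

Fix a central point. Let $U$ be the linear span of $K_\theta-z^\circ$, and let $\gamma$ be the gauge of $K_\theta-z^\circ$ on $U$. John's theorem, applied to $(K_\theta-z^\circ)\cap(z^\circ-K_\theta)$, provides a Euclidean norm $\|\cdot\|$ on $U$ with

$$
\gamma(z)\le\|z\|\le m^2\gamma(z). \tag{4.1}
$$

We set $\eta:=\sigma/(4R)$ and note that $\eta\epsilon\ge1/L$ and $L\ge4$.

**Lemma 4** *Let $\theta>\inf\mathcal R$. There are an affine non-anticipative rule $x^{\rm aff}$ with $(x^{\rm aff}(\xi),\xi)-z^\circ\in U$ for all $\xi$, and at most $m$ triples $(t_i,e_i,\phi_i)$, with the following properties.*

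*(a) The vector $e_i\in U$ has $\|e_i\|=1$. Its $\xi$-component and its $x_t$-components with $t<t_i$ vanish.*

*(b) The function $\phi_i$ of $\xi^{t_i}$ is the image under $H_{(1-\eta)^2\sigma^2}$ of a function bounded by $L^3$.*

*(c) The point $\bar z(\xi):=(x^{\rm aff}(\xi),\xi)+\sum_i\phi_i(\xi^{t_i})e_i$ satisfies*

$$\mathbb E\big(\gamma(\bar z(\xi)-z^\circ)-1+\eta\big)_+\le\eta\epsilon/16 .$$

**Proof** Let $x^*$ be feasible in $\mathcal R$ with worst-case cost at most $\theta$, and put $y(v):=(x^*(v),v)-z^\circ$ for $v\in\Xi$. Then $\gamma(y(v))\le1$. We split $y$ into an affine part and scalar non-anticipative functions, extend it beyond $\Xi$, and smooth it.

First, $B_\sigma\subseteq\Xi$. Otherwise $\Xi\subseteq\{v:\langle u,v\rangle<\sigma\}$ for some unit vector $u$. Grünbaum's inequality gives $\mathbb P(\langle u,\xi\rangle\ge0)\ge1/e$, and $\Pr(\langle u,G\rangle\ge1)>0.15$. This contradicts (A3).

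Let $A:\mathbb R^k\to U$ be the linear map that sends each coordinate vector $u$ to $(y(\sigma u)-y(0))/\sigma$. The $\xi$-component of $Av$ is $v$. Its $x_t$-component depends only on $v^t$, as $x^*$ is non-anticipative. By (4.1), $\|Av\|\le2m^{5/2}|v|/\sigma$. We define $x^{\rm aff}$ by $(x^{\rm aff}(\xi),\xi)=z^\circ+A(\xi-\xi^\circ)$.

The remainder $\rho(v):=y(v)-A(v-\xi^\circ)$ has norm at most $L^3$ on $\Xi$. It lies in the subspace $U_0\subseteq U$ of vectors with zero $\xi$-component. Let $U_t\subseteq U_0$ consist of the vectors whose components $x_1,\dots,x_t$ also vanish. Choose an orthonormal basis $(e_i)$ of $U_0$ such that each $e_i$ lies in $U_{t_i-1}$ and is orthogonal to $U_{t_i}$ for some $t_i$. This gives (a).

On $U_0$, the functional $\langle e_i,\cdot\rangle$ depends only on the components $x_1,\dots,x_{t_i}$. Hence $\langle e_i,\rho(v)\rangle=h_i(v^{t_i})$ for a Borel function $h_i$ on the corresponding projection of $\Xi$, with $|h_i|\le L^3$. Extend $h_i$ by zero, and extend $y$ to $\mathbb R^k$ through

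$$y(v):=A(v-\xi^\circ)+\sum_ih_i(v^{t_i})e_i .$$

Let $\xi':=(\xi-\eta\xi^\circ)/(1-\eta)$ and $\bar z(\xi):=z^\circ+(1-\eta)\,\mathbb E_G\,y(\xi'+\sigma G)$. Since $(1-\eta)(\xi'-\xi^\circ)=\xi-\xi^\circ$, the point $\bar z(\xi)$ has the form stated in (c), with functions $\phi_i$ as in (b).

By Jensen's inequality and (4.1),

$$
\gamma(\bar z(\xi)-z^\circ)\le1-\eta+\mathbb E_G\big[\|y(\xi'+\sigma G)\|\,\mathbb 1(\xi'+\sigma G\notin\Xi)\big].
$$

We have $|\xi'-\xi|\le\sigma$, so $\|y(\xi'+\sigma G)\|\le L^4(1+|G|)$. Moreover, a Gaussian change of measure, the Cauchy–Schwarz inequality and (A3) give $\Pr(\xi'+\sigma G\notin\Xi)\le(eL^{-40})^{1/2}$. A second use of the Cauchy–Schwarz inequality bounds the expectation in (c) by

$$2\sqrt k\,L^4(eL^{-40})^{1/4}\le2L^{-5}\le\eta\epsilon/16 .\qquad\square$$

**Theorem 2 (Polylogarithmic degree suffices)** *Assume (A1)–(A3). For every $\theta>\inf\mathcal R$ there is a non-anticipative polynomial decision rule $x$ of degree at most*

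$$\big(C\sigma^{-1}\log(mR/\epsilon)\big)^C$$

*with $V_\theta(x)\le\epsilon$. In the setting of Example 1, the degree is at most $(C\kappa^{-1}\log(m/\epsilon))^C$.*

**Proof** Apply Theorem 1 to each $\phi_i/L^3$ with $\tau=L^{-6}$. This gives polynomials $p_i$ in $\xi^{t_i}$ of the stated degree such that $\sum_i|\phi_i-p_i|\le mL^{-3}\le\eta/2$, except with probability $mL^{-6}\le\epsilon/2$.

Replace each $\phi_i$ by $p_i$ in $\bar z$. By Lemma 4(a), the result is $(x(\xi),\xi)$ for a non-anticipative polynomial rule $x$. By Lemma 4(c), $\gamma(\bar z(\xi)-z^\circ)\le1-\eta/2$, except with probability $\epsilon/8$. Outside both exceptional events, (4.1) and the subadditivity of $\gamma$ imply that $(x(\xi),\xi)\in K_\theta$. □

The degree does not depend on $\theta-\inf\mathcal R$, on the number of constraints, or on the scaling of the functions $f_i$.

### 4.2 Constraint sampling approximation

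The polynomials of Theorem 2 may be very large on their exceptional set, which a convex sampled program cannot ignore. We therefore compute with the polynomials of Lemma 3, which are accurate in the mean.

Set $\ell:=C_0\log L$, and let $W_t$ be the Gaussian coordinates of $\xi^t$, generated at stage $t$ with fresh Gaussian noise. A *lifted scenario* is $\zeta=(\xi,W_1,\dots,W_T)$. A *lifted rule* expresses each $x_t$ as a sum over $t'\le t$ of polynomials in $(\xi^{t'},W_{t'})$ of degree at most $d=\lceil(\ell/\sigma)^C\rceil$. Such rules are randomized and non-anticipative, and their violation probability includes the auxiliary noise.

Their coefficients form a vector $w$ of dimension $n_w\le nT(2k+1)^d$. We write $z_w(\zeta):=(x(\zeta),\xi)$, which is affine in $w$. Given $\theta$ and $\beta\in(0,1)$, we proceed as follows.

1. If $K_\theta$ is empty, report failure. Otherwise choose a central point $z^\circ$, and draw
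$$N:=\Big\lceil\frac{32}\epsilon\Big(n_w\log\frac{32}\epsilon+\log\frac1\beta\Big)\Big\rceil$$
independent lifted scenarios $\zeta^{(s)}$.

2. Find $w$ and $u_1,\dots,u_N\ge0$ satisfying the convex constraints
$$z_w(\zeta^{(s)})-z^\circ\in(1-\eta+u_s)(K_\theta-z^\circ)\quad\forall s,\qquad\sum_su_s\le\eta\epsilon N/4 .$$
If there are none, report failure.

3. Discard the scenarios with $u_s>\eta$. Return the $w$ of least Euclidean norm with $z_w(\zeta^{(s)})\in K_\theta$ for all remaining $s$.

Part (b) of the next theorem is the standard compression bound for discarded constraints, compare Campi and Garatti [2011].

**Theorem 3 (Guarantees of the sampling scheme)** *Assume (A1)–(A3).*

*(a) If $\theta>\inf\mathcal R$, the scheme returns a rule with probability at least $1/2$.*

*(b) For any $\theta$, the probability that it returns a rule with violation probability greater than $\epsilon$ is at most $\beta$.*

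**Proof** A solution of step 2 satisfies the constraints of step 3, so a rule is returned whenever step 2 is feasible.

(a) By Lemma 3, each $\phi_i$ is within mean absolute error $L^3e^{-\ell}$ of a polynomial in $(\xi^{t_i},W_{t_i})$ of degree at most $d$. Substituting these polynomials into $\bar z$ gives a lifted rule $w$ with

$$\mathbb E\big(\gamma(z_w(\zeta)-z^\circ)-1+\eta\big)_+\le\eta\epsilon/16+mL^3e^{-\ell}\le\eta\epsilon/8 .$$

By Markov's inequality, this rule makes step 2 feasible with probability at least $1/2$.

(b) The returned vector $w^*$ violates at most $\epsilon N/4$ sampled constraints. Apply Helly's theorem to the retained constraints and the open ball of radius $|w^*|$ about the origin. It shows that $w^*$ is the least-norm point $w_S$ satisfying the constraints in some index set $S$ with $|S|\le n_w$.

Fix $S$ and condition on its scenarios. At least $N/2$ other scenarios remain. If $w_S$ has violation probability greater than $\epsilon$, Chernoff's bound shows that it violates at most $\epsilon N/4$ of them with probability at most $e^{-\epsilon N/16}$. The number of sets $S$ is at most

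$$(eN/n_w)^{n_w}\le(32/\epsilon)^{n_w}e^{\epsilon N/32}.$$

A union bound and the choice of $N$ complete the proof. □

Repeating the scheme at each level and bisecting on $\theta$ yields, with high confidence, a rule for some $\theta\le\inf\mathcal R+\Delta$. The number of levels is logarithmic in the ratio of the initial cost range to $\Delta$.

**Remark 2 (Computational tractability)** *Suppose that $T\le m$, that the mean and covariance of $\mathbb P$ are known, and that we can sample from the tilts $\mu_{r,z}$ of each marginal. In Example 1 this is a log-concave sampling problem on a convex body, see Lovász and Vempala [2007].*

*The map $\Psi$ is evaluated by integrating (3.2) backwards. The field is bounded by $R$ and is $CR^2(|z|+R)$-Lipschitz in $r$. Its Lipschitz constant in $z$ is at most $\min\{rR^2,1/r\}$, whose integral over $[0,1]$ is at most $1+\log R$. Euler's method with sample means therefore attains mean error $\lambda\delta$ with $(L/\lambda)^C$ draws. By (3.4), the choice $\lambda=\beta/(NT)$ changes the probabilities in Theorem 3 by at most $\beta$, and violation probabilities by at most $\beta/N$. In total, one run uses at most $\beta^{-C}\exp((\ell/\sigma)^C)$ draws.*

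*If $K_\theta$ is given by linear inequalities, steps 2 and 3 are a linear and a convex quadratic program. A central point is also found by linear programming, since a point is central exactly when each of its slacks is at least $1/(m+1)$ times the maximum of that slack over $K_\theta$.*

## 5 Complexity analysis

In Example 1, our basis has $\exp((C\kappa^{-1}\log(m/\epsilon))^C)$ elements. The next theorem shows that this form is unavoidable, up to the value of the constants.

**Theorem 4 (Lower bound for all prescribed bases)** *Let $k$ be sufficiently large, $n=k^4$, $\kappa\in[0,1/2]$ and $\bar\kappa:=\max\{\kappa,k^{-1/4}\}$. Let $\Xi$ be a ball about the origin and $\mathbb P$ the uniform distribution on $(1-\kappa)\Xi$. For any Borel functions $b_1,\dots,b_M$ with*

$$M\le\exp\big(\log^2k/(30\bar\kappa)\big),$$

*there is a feasible problem $\mathcal R$ satisfying (A1) in which every rule with components in the span of the $b_i$ is infeasible with probability greater than $1/2$.*

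**Proof** Rescale so that $\Xi=B_{1-\bar\kappa}$. Let $\mathcal V$ be a $\bar\kappa$-net of the unit sphere with $|\mathcal V|\le(3/\bar\kappa)^k$, so that $\operatorname{conv}\mathcal V\supseteq\Xi$. Let $j$ be the largest even integer not exceeding $\log k/(6\bar\kappa)$. Then $(1-\bar\kappa)^{3j}\ge1/k$.

Put $\psi(v):=(v/|v|)^{\otimes j}$, and let $A$ be an $n\times k^j$ matrix with independent $N(0,1/n)$ entries. Consider the problem with $T=1$, $f_0=0$ and the constraint

$$(x,\xi)\in\operatorname{conv}\{(A\psi(v),v):v\in\mathcal V\}.$$

It is feasible and satisfies (A1).

Draw $N:=\lfloor k^{j/4}\rfloor$ samples $\xi^{(s)}$ from $\mathbb P$, independently of $A$. Note that $\log N\le k^{1/4}\log^2k$. Let $Y:=(A\psi(\xi^{(s)}))_{s\le N}$. For $S\subseteq\{1,\dots,N\}$, let $\Pi_S$ be the orthogonal projection onto the space of tuples $(x(\xi^{(s)})\mathbb 1(s\in S))_{s\le N}$ generated by the admissible rules. This space has dimension at most $nM$. With probability $1-o(1)$, all of the following hold.

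(i) For all $s$ we have $|\xi^{(s)}|\ge(1-\bar\kappa)^3$, and the directions of distinct samples have inner products at most $k^{-1/4}$ in absolute value. Each single condition fails with probability at most $2e^{-\sqrt k/2}$. In particular, the Gram matrix of the $\psi(\xi^{(s)})$ has operator norm at most 2.

(ii) The matrix $A$ preserves all inner products among the vectors $\psi(v)$, $v\in\mathcal V$, and $\psi(\xi^{(s)})$ up to an error of $1/(2k)$. The Johnson–Lindenstrauss estimate bounds the failure probability by $4(|\mathcal V|+N)^2e^{-n/(32k^2)}$.

(iii) For all $S$ we have $|\Pi_SY|\le\sqrt{2M}+2\sqrt{N/n}$. Given samples satisfying (i), the vector $Y$ is centered Gaussian with covariance at most $(2/n)I$. Gaussian concentration and a union bound give a failure probability of at most $2^Ne^{-N}$.

Suppose that $x$ is feasible for $\xi^{(s)}$. By (i), (ii) and the convexity of $u\mapsto u^j$,

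$$|x|\le2,\qquad\langle x,A\psi(\xi^{(s)})\rangle\ge|\xi^{(s)}|^j-\frac1{2k}\ge\frac1{2k}.$$

If an admissible rule is feasible on a set $S$ of at least $N/4$ samples, summing over $S$ and using (iii) gives

$$\frac N{8k}\le2\sqrt N\Big(\sqrt{2M}+\frac{2\sqrt N}{k^2}\Big).$$

Hence $M\ge N/(2048k^2)$, which contradicts the bound on $M$ for large $k$.

By Fubini's theorem, there is a fixed $A$ for which (i)–(iii) hold with probability greater than $1/2$ over the samples. If some admissible rule were feasible for this $A$ with probability at least $1/2$, Chebyshev's inequality would make it feasible on at least $N/4$ samples with probability at least $1-4/N$. This is a contradiction. □

**Remark 3** *For $\kappa=0$, more than $\exp(k^{1/4})$ basis functions are needed, so the margin in (A3) cannot be dropped. The theorem concerns bases chosen independently of the constraints, and its instances have exponentially many vertices. It does not exclude polynomial-time methods of a different kind.*

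## Appendix

### A Proof of Lemma 2

We bound the derivatives of the field $a_r$, transfer the bounds to its flow, and then prove the three claims.

*Derivatives of the field.* Let $u=u(r,z):=r\,C_P(\mu_{r,z})^{1/2}$. The Brascamp–Lieb inequality gives $u\le1$, and (K1) gives $u\le re^\ell$. We claim that

$$
\|\nabla^ja_r(z)\|\le j!\,u^{j+1}/r\qquad(j\ge1). \tag{A.1}
$$

In the proof of (A.1), expectations and $C_P$ refer to $\mu_{r,z}$. Define the Appell tensors

$$Q_j(x):=\nabla_v^j\,\frac{e^{\langle v,x\rangle}}{\mathbb Ee^{\langle v,X\rangle}}\Big|_{v=0}.$$

For $j\ge1$ and a symmetric tensor $B$ of order $j$, the polynomial $\langle B,Q_j\rangle$ has mean zero. Its $i$-th partial derivative is $j\langle B_i,Q_{j-1}\rangle$, where $B_i$ is the $i$-th slice of $B$. By induction, the Poincaré inequality gives

$$\mathbb E\langle B,Q_j(X)\rangle^2\le C_P^j\,j!^2\,|B|^2.$$

For a unit vector $e$, we have $\nabla^j\langle e,a_r\rangle=r^j\,\mathbb E[\langle e,X\rangle Q_j(X)]$ and $\operatorname{Var}\langle e,X\rangle\le C_P$. The Cauchy–Schwarz inequality now yields (A.1).

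*Typical trajectories.* Start (3.2) from a standard Gaussian point, so that $z_r$ has the law of $Z_r$. Call $r\le\bar r$ *bad* if $u(r,z_r)>r\ell$. By (K1) and (K2), each $r$ is bad with probability at most $e^{-c/r^2}$. Put

$$S:=\int_0^{\bar r}u(r,z_r)^2\,\frac{dr}r,\qquad S':=\int_0^{\bar r}\mathbb 1(r\text{ is bad})\,\frac{dr}r .$$

Every trajectory satisfies $S\le2\ell$ and $S\le1+S'$. For $w\ge0$, the times above $\bar re^{-w}$ contribute at most $w$ to $S'$. The remaining times contribute at most $\exp(-ce^{2w}\ell^8)$ in expectation. Hence

$$
\mathbb ES'\le e^{-c\ell^8},\qquad\Pr(S>w+2)\le\exp(-e^{2w}). \tag{A.2}
$$

The second bound says that $e^{2S}$ has an exponential tail, so $\mathbb Ee^{4jS}\le(Cj)^{2j}$ for all $j\ge1$.

*Derivatives of the flow.* For a scalar function $\varphi$ and a map $\Phi$, composing Taylor series gives

$$
\frac{|\nabla^j(\varphi\circ\Phi)|}{j!}\le\sum_{i=1}^j\frac{|\nabla^i\varphi|}{i!}\sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}\ \prod_{l=1}^i\frac{\|\nabla^{j_l}\Phi\|}{j_l!}. \tag{A.3}
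$$

No dimensional factor appears, because $\|\nabla^j\Phi\|$ is the norm of a linear map between Euclidean spaces. Such norms multiply under tensor products, and symmetrization is a contraction.

Let $\Phi$ be the flow of (3.2), run either forwards from time 0 or backwards from time $\bar r$, and evaluate its derivatives at the starting point of a fixed trajectory. For $J\in\mathbb N$ and $\lambda>0$, put $Y:=\sum_{j=1}^J\lambda^j\|\nabla^j\Phi\|/j!$. This is a continuous function of time with initial value $\lambda$. Differentiating the integral form of (3.2) and using (A.1) and (A.3), we find

$$
Y\le\lambda+\int\sum_{i=1}^Ju^{i+1}Y^i\,\frac{dr}r, \tag{A.4}
$$

where the integral extends over the elapsed times.

*Proof of (a).* Take $\lambda=e^{-2S}/4$. As long as $Y\le1/2$, the sum in (A.4) is at most $2u^2Y$. Gronwall's inequality and continuity give $Y\le1/4$ throughout. Consequently, at the two ends of the trajectory,

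$$
\|\nabla^j\Theta\|,\ \|\nabla^j\Psi\|\le j!\,(4e^{2S})^j\le j!\,e^{5\ell j}. \tag{A.5}
$$

The case $j=1$ is (a).

*Proof of (b).* With the same $\lambda$, inequality (A.3) gives $\lambda^j|\nabla^j(\varphi\circ\Theta)|/j!\le\sum_{i\ge1}Y^i\le1$. Therefore

$$\mathbb E|\nabla^j(\varphi\circ\Theta)(G)|^2\le j!^2\,16^j\,\mathbb Ee^{4jS}\le(Cj)^{4j}.$$

In the left-hand side, the squared norm of the Hermite component of degree $i$ has weight $i(i-1)\cdots(i-j+1)$. For $j\le D/2$, truncating the Hermite expansion at degree $D$ thus leaves a mean square error of at most $(Cj^4/D)^j$. Choosing $j=\lfloor cD^{1/4}\rfloor$ proves (b) for large $D$. For bounded $D$, take $q=0$.

*Proof of (c).* Take $J=\lceil\ell^2\rceil$ and $\lambda=4J$, and suppose that $S'\le J^{-1}(8J)^{-J}$. As long as $Y\le8J$, the bad times contribute at most $J(8J)^JS'\le1$ to (A.4). At all other times $uY\le8J\ell^{-3}\le1/2$, so these times contribute at most $\int_0^{\bar r}16J\ell^2r\,dr\le1$. By continuity, $Y\le4J+2$ throughout, and

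$$\|\nabla^J\Psi\|\le8J\cdot J!/(4J)^J\le8J\,4^{-J}.$$

By (A.2), the condition on $S'$ fails with probability at most $J(8J)^Je^{-c\ell^8}$. On that event we use (A.5). Altogether,

$$
\mathbb E\|\nabla^J\Psi(Z)\|^2\le64J^216^{-J}+J(8J)^Je^{-c\ell^8}J!^2e^{10\ell J}\le65J^216^{-J}.
$$

The Poincaré constant of the law of $Z$ is at most $1+\bar r^2C_P(\mu)\le2$. Choose a polynomial map $\tilde\Psi$ of degree less than $J$ such that $\mathbb E\nabla^i(\Psi-\tilde\Psi)(Z)=0$ for all $i<J$, fixing its coefficients from the highest degree downwards. Applying the Poincaré inequality $J$ times to each of the $k$ components gives

$$\mathbb E|\Psi(Z)-\tilde\Psi(Z)|^2\le65\,kJ^2\,8^{-J}\le e^{-\ell^2}.\qquad\square$$
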